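# Exact O'Shea-Zames-Falb Guarantees and the Optimal Time-Invariant Momentum Method for Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant momentum methods with one gradient per step, scalar coefficients, a stable momentum filter and a positive effective step size. The objective is bounded below, has slopes in $[m,L]$ with $m<0<L$, and its dimension is arbitrary. We prove that a test with O'Shea-Zames-Falb multipliers is exact in this setting. If the test succeeds, the smallest squared gradient norm among $N$ iterates is $O(1/N)$. If it fails, the worst case of this quantity does not tend to zero, and periodic orbits appear as soon as both slope bounds are relaxed. The test also yields the exact gain from the initial optimality gap to the sum of squared gradient norms. Among all these methods, the gain is uniquely minimized by Nesterov's method with step size $1/L$ and a specific constant momentum. The minimum behaves like $\frac32(4L^2|m|)^{1/3}$ for $m/L\to0$.

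## 1. INTRODUCTION

Let a differentiable function $f:\mathbb R^d\to\mathbb R$ be minimized by running the linear system
$$x_{t+1}=Ax_t+Bw_t,\qquad z_{t+1}=z_t-Cx_t-Dw_t \tag{1}$$
in feedback with
$$w_t=\nabla f(z_t),\qquad t\in\mathbb N_0. \tag{2}$$
Here $(A,B,C,D)$, with $A\in\mathbb R^{n\times n}$, is a minimal realization of a scalar transfer function
$$g(s)=D+sC(I-sA)^{-1}B=\sum_{j\ge0}g_js^j$$
in the delay variable $s$, and it acts on each of the $d$ coordinates. We call (1) a *method* if $A$ is Schur and the effective step size $g(1)$ is positive. Gradient descent with or without delay, the heavy-ball method and Nesterov's method with constant parameters are examples. A trajectory starts *from rest* if $x_0=0$.

With $q(z):=\frac12\|z\|^2$, let $\mathcal S_{m,L}$ be the class of functions for which $f-mq$ and $Lq-f$ are convex. Throughout, $m<0<L$, and $\Delta:=f(z_0)-\inf f$ is finite. We ask which methods find stationary points in this class, how fast they do so, and which one is best.

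We use two measures of speed. The *gain* $\gamma_*\in[0,\infty]$ of a method is the infimum of all $\gamma\ge0$ for which there is a constant $\kappa$ with
$$\sum_{t=0}^\infty\|w_t\|^2\le\gamma\Delta+\kappa\big(\|x_0\|^2+\|w_0\|^2\big) \tag{3}$$
for all $d$, all $f\in\mathcal S_{m,L}$ and all initial conditions. The measure customary in optimization is
$$R_N:=\sup\ \min_{0\le t<N}\|w_t\|^2,$$
with the supremum over all $d$, all $f\in\mathcal S_{m,L}$ and all trajectories from rest with $\Delta\le1$.

For strongly convex functions, such loops are routinely analyzed with integral quadratic constraints and O'Shea-Zames-Falb (OZF) multipliers (Lessard et al., 2016). Scherer (2023) constructs these constraints, with a terminal cost, for non-convex functions as well. He leaves tightness and the consequences for optimization open. His stability test cannot succeed for (1)-(2) if $m<0$, since the class then contains $f=0$ and no equilibrium is robustly attractive.

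The exactness results known to us concern the stability of one equilibrium. The OZF test is necessary if the dimension is free (Kharitenko and Scherer, 2022), but not for scalar nonlinearities (Kharitenko, 2026). Exact linear rates for strongly convex functions are characterized by Pasechnyuk-Vilensky and Takáč (2026a,b) and Pokutta and Stellato (2026). From this line of work we borrow the idea of turning a dual measure on the unit circle into a trajectory. Cycles on roots of unity are also used by Goujaud et al. (2023).

For non-convex functions, tight bounds are known for gradient descent (Abbaszadehpeivasti et al., 2022; Rotaru et al., 2022). For momentum methods there are sufficient conditions for convergence (Zavriev and Kostyuk, 1993; Wen et al., 2017). Das Gupta et al. (2024) found numerically, for $m=-L$ and short horizons, that momentum gives a slight improvement.

Our first contribution is an exact multiplier test for every method. It determines $\gamma_*$ and shows that $R_N$ is either of order $1/N$ or bounded away from zero. Our second contribution is the solution of the corresponding design problem. With
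$$c:=\frac{|m|L}{L+|m|}\in(0,L),$$
the smallest value of $\gamma_*$, and also of $\liminf_N NR_N$, over all methods of all orders is
$$\gamma_{\rm opt}:=\min_{c<\lambda\le L}\left[\frac{2\lambda^2}{2\lambda-c}+2c\Big(\frac{L-\lambda}{\lambda-c}\Big)^2\right]. \tag{4}$$
It is attained by one tuning of Nesterov's method and by no other method. This is a non-convex counterpart of the triple momentum method of Van Scoy et al. (2018).

For $|m|\ll L$, the value (4) has the order $L^{2/3}|m|^{1/3}$. Gradient descent has the order $L$, whereas double-loop schemes, which are not of the form (1), reach $L^{1/2}|m|^{1/2}$ (Kong et al., 2019). Time-invariant momentum therefore accelerates, but it cannot accelerate fully.

Section 2 gives a translation-invariant form of Scherer's dissipation inequality. The multiplier test is derived in Section 3 and shown to be exact in Section 4. Section 5 solves the design problem, and Section 6 computes convergence thresholds for three classical methods.

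**Notation.** The unit circle is $\mathbb T$ and the closed unit disk is $\mathbb D$. The $L^2$-norm on $\mathbb T$ for normalized arc length is $\|\cdot\|_2$. We write $a_+:=\max\{a,0\}$, $\inf\emptyset:=\infty$ and $1/\infty:=0$. Kronecker products with $I_d$ are not displayed.

## 2. On Non-Convex Slope-Restricted Maps

For points $z_i$ and vectors $w_i$ in a real Hilbert space, define
$$y_i:=z_i-\tfrac1Lw_i,\qquad S_{ij}:=\langle w_i,y_i-y_j\rangle+\tfrac c2\|y_i-y_j\|^2 .$$
Completing the square shows $S_{ij}\ge-\|w_i\|^2/(2c)$. The next lemma is known in other forms. Part (a) rewrites Theorem 5 of Scherer (2023), and (b) is an interpolation result as in Drori and Shamir (2020) and Rotaru et al. (2022).

**Lemma 1.** *(a) If $f\in\mathcal S_{m,L}$ and*
$$w_i=\nabla f(z_i),\qquad \phi_i=f(z_i)-\tfrac1{2L}\|w_i\|^2, \tag{5}$$
*then $\phi_i\ge\inf f$ and*
$$\phi_i-\phi_j\le S_{ij}\quad\text{for all } i,j. \tag{6}$$
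*(b) Let finitely many $(z_i,w_i,\phi_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy (6). Then (5) holds for some $f\in\mathcal S_{m,L}$ such that $\inf f\ge\min_i\phi_i$ and $z\mapsto\nabla f(z)-Lz$ is bounded.*

**Proof.** (a) The quadratic upper bound on $f$ gives $f(y_i)\le\phi_i$. The cited theorem states that
$$V(z_i)-V(z_j)\le\langle w_i-mz_i,\,L(y_i-y_j)\rangle$$
for $V(z)=(L-m)(f(z)-mq(z))-q(\nabla f(z)-mz)$. By expansion,
$$V(z_i)=(L-m)(\phi_i+cq(y_i)),\qquad L(w_i-mz_i)=(L-m)(w_i+cy_i).$$
Inserting these expressions gives (6).

(b) For $\theta$ in the unit simplex, put $y_\theta:=\sum_i\theta_iy_i$ and
$$\Phi(z,\theta):=\sum_i\theta_i\big(\phi_i+cq(y_i)\big)-cq(y_\theta)+Lq(z-y_\theta),\qquad f(z):=\min_\theta\Phi(z,\theta).$$
Convexity of $q$ shows $f\ge\min_i\phi_i$. The function $Lq-f$ is a maximum of affine functions. Since
$$-mq(z)-cq(y)+Lq(z-y)=(L-m)\,q\big(z-\tfrac L{L-m}y\big),$$
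the function $\Phi(z,\theta)-mq(z)$ is jointly convex, and so $f-mq$ is convex. Hence $f\in\mathcal S_{m,L}$, and $f$ is differentiable.

If $\theta$ is a minimizer at $z$, then $\Phi(\cdot,\theta)$ touches $f$ from above at $z$. Thus $\nabla f(z)=L(z-y_\theta)$, which proves the boundedness claim. Finally, $\Phi(z_i,\cdot)$ is convex, and its derivative at the $i$-th vertex in the direction of the $j$-th is $S_{ij}-\phi_i+\phi_j\ge0$. So the $i$-th vertex is a minimizer at $z_i$, and (5) follows. ∎

## 3. Guaranteeing Convergence with Multipliers

Along a solution of (1), the increment $v_t:=y_{t-1}-y_t$ equals $Cx_{t-1}+Dw_{t-1}+(w_t-w_{t-1})/L$. The transfer function from $w$ to $v$ is therefore
$$\Gamma(s):=sg(s)+\frac{1-s}L,\qquad \Gamma(0)=\frac1L,\quad\Gamma(1)=g(1).$$
For $k\in\mathbb Z$, let $F_k(s):=(1-s^k)/(1-s)$, a Laurent polynomial with $F_k(1)=k$. For $s\in\mathbb T$, the steady-state response
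$$w_t=s^{-t},\qquad x_t=s(I-sA)^{-1}Bw_t \tag{7}$$
gives $y_{t-k}-y_t=F_k(s)\Gamma(s)w_t$. Hence $S_{t,t-k}$ takes the value
$$\Pi_k(s):=\tfrac c2|F_k(s)\Gamma(s)|^2-\operatorname{Re}\big(F_k(s)\Gamma(s)\big).$$
We will often use
$$\Pi_k\ge-\frac1{2c},\qquad \Pi_k(1)=\frac c2k^2g(1)^2-kg(1). \tag{8}$$

**Definition 2.** A *certificate of order $\nu$* is a family $h_k\ge0$, $0<|k|\le\nu$, such that
$$1+\sum_kh_k\Pi_k(s)<0\quad\text{for all } s\in\mathbb T. \tag{9}$$
Its value is $\gamma(h):=\sum_kkh_k$. Let $\gamma_\nu$ be the infimum of these values, and let $\gamma_\infty:=\inf_\nu\gamma_\nu$.

A certificate defines the non-causal OZF multiplier
$$M(s):=\sum_kh_k(1-s^k).$$
The property $M(1)=0$ removes any reference to a particular stationary point. The value of the certificate is $-M'(1)$.

**Lemma 3.** *If $h$ is a certificate, then $\gamma(h)>1/g(1)$ and $g(1)<2/c$. Moreover, (1) in feedback with $w=rz$ is asymptotically stable for all $r\in(0,L]$, and $\Gamma$ has no zeros in $\mathbb D$.*

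**Proof.** At $s=1$, (9) reads
$$1+\tfrac c2g(1)^2\sum_kk^2h_k<g(1)\gamma(h).$$
Since $\sum_kk^2h_k\ge\gamma(h)$, the first two claims follow.

The state matrix $A_r$ of the linear loop satisfies
$$\det(I-sA_r)=\det(I-sA)\,\big(1-s+rsg(s)\big).$$
For small $r>0$, its eigenvalues are close to those of $A$, apart from one that equals $1-rg(1)+o(r)$. So $A_r$ is Schur for small $r>0$, and this holds for every method.

Suppose that $1-s+rsg(s)=0$ for some $s\in\mathbb T$ and $r\in(0,L]$. Then $F_k(s)\Gamma(s)=-(\frac1r-\frac1L)(1-s^k)$. Thus $\Pi_k(s)\ge0$ for all $k$, which contradicts (9). By continuity, $A_r$ is Schur on all of $(0,L]$. For $r=L$, the last factor of the determinant is $L\Gamma(s)$. ∎

The test (9) is a linear matrix inequality (LMI). The lifted state $\xi_t:=\operatorname{col}(x_{t-\nu},w_{t-\nu},\dots,w_{t-1})$ obeys $\xi_{t+1}=\mathcal A\xi_t+\mathcal Bw_t$ with a Schur matrix $\mathcal A$. The supply
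$$\sum_{k=1}^\nu\big(h_kS_{t,t-k}+h_{-k}S_{t-k,t}\big) \tag{10}$$
is a quadratic form in $(\xi_t,w_t)$ whose matrix $\mathcal P(h)$ is linear in $h$. By the strict Kalman-Yakubovich-Popov lemma (Rantzer, 1996), (9) holds if and only if some symmetric $\mathcal X$ satisfies
$$\begin{pmatrix}\mathcal A^\top\mathcal X\mathcal A-\mathcal X&\mathcal A^\top\mathcal X\mathcal B\\ \mathcal B^\top\mathcal X\mathcal A&\mathcal B^\top\mathcal X\mathcal B+1\end{pmatrix}+\mathcal P(h)\prec0. \tag{11}$$
No sign is imposed on $\mathcal X$. The terminal bound needed in the dissipation argument turns out to hold automatically.

**Theorem 4.** *Every certificate $h$ implies (3) with $\gamma=\gamma(h)$. In particular, $\gamma_*\le\gamma_\infty$.*

**Proof.** For $t\ge\nu$, define
$$\mathcal V_t:=\xi_t^\top\mathcal X\xi_t+\sum_{k=1}^\nu(h_k-h_{-k})(\phi_{t-1}+\dots+\phi_{t-k}).$$
By (6), the supply (10) is at least $\sum_{k=1}^\nu(h_k-h_{-k})(\phi_t-\phi_{t-k})$. Hence (11) gives
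$$\mathcal V_{t+1}+\|w_t\|^2\le\mathcal V_t. \tag{12}$$

We claim that $\mathcal V_T\ge\gamma\inf f$ for each $T\ge\nu$. Apply Lemma 1(b) to the data at the times $t<T$ to obtain a function $\tilde f$ with $\inf\tilde f\ge\inf f$. Run the method on $\tilde f$ from the same initial condition. This does not change $\mathcal V_T$.

The new trajectory is bounded, because $A_L$ is Schur and $\nabla\tilde f(z)-Lz$ is bounded. Along it, $\mathcal V_t$ is bounded, so (12) implies $w_t\to0$. Then $\xi_t\to0$ and $v_t\to0$, and (6) shows $\phi_t-\phi_{t-1}\to0$. Therefore $\mathcal V_t-\gamma\phi_t\to0$. Since $\mathcal V_t$ is nonincreasing, $\gamma>0$ and $\phi_t\ge\inf\tilde f$, the claim follows.

Summing (12) along the original trajectory now gives
$$\sum_{t\ge\nu}\|w_t\|^2\le\mathcal V_\nu-\gamma\inf f.$$
The gradient is Lipschitz with constant $\max\{L,|m|\}$. Hence, for $t\le\nu$, the quantities $\|w_t\|^2$ and $|\phi_t-f(z_0)|$ are at most a fixed multiple of $\|x_0\|^2+\|w_0\|^2$, independently of $f$ and $d$. The same is then true of $\mathcal V_\nu-\gamma f(z_0)$, which proves (3). ∎

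## 4. Exactness of the Multiplier Test

**Lemma 5.** *Let $\nu\in\mathbb N\cup\{\infty\}$ and $\delta:=1/\gamma_\nu$. There is a probability measure $\mu$ on $\mathbb T$ with*
$$\int\Pi_k\,d\mu+k\delta\ge0\quad\text{for all integers } k \text{ with } |k|\le\nu. \tag{13}$$

**Proof.** Suppose that $\sum_kh_k(\Pi_k+k\delta)\le-2\varepsilon<0$ on $\mathbb T$ for finitely many $h_k\ge0$ with $|k|\le\nu$. By (8), the left side is at least $\gamma(h)(\delta-g(1))$ at $s=1$. Lemma 3 gives $\delta\le g(1)$, so $\gamma(h)>0$. But then $h/(\delta\gamma(h)+\varepsilon)$ is a certificate with a value below $\gamma_\nu$, which is impossible.

Thus the convex cone generated by the functions $\Pi_k+k\delta$ does not meet the open cone of strictly negative functions in $C(\mathbb T)$. The theorems of Hahn-Banach and Riesz provide $\mu$. ∎

**Theorem 6.** *The following statements hold for every method.*

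*(a) The gain is $\gamma_*=\gamma_\infty$, and $\liminf_NNR_N\ge\gamma_*$.*

*(b) If a certificate exists, then $R_N=O(1/N)$. Otherwise $\inf_NR_N>0$.*

*(c) For all $\nu\in\mathbb N$,*
$$0\le\frac1{\gamma_*}-\frac1{\gamma_\nu}\le\frac2{c\nu}+\frac1{c^2g(1)\nu^2}.$$

**Proof.** By a *run* we mean a solution $(z_t,w_t)$ of the linear system (1) from rest, with values in a real Hilbert space, together with numbers $\phi_t$. Its *slacks* are $\Sigma_{ij}:=S_{ij}-\phi_i+\phi_j$. In an orthogonal sum of runs we add the numbers $\phi_t$. The slacks and the numbers $\|w_t\|^2$ then add as well. We combine three runs so that all slacks become nonnegative.

Let $G_t:=\sum_{i<t}(g_0+\dots+g_i)$. Since $G_{t+1}-G_t\to g(1)>0$, there is $T_0$ such that $G_j>G_i$ whenever $j\ge T_0$ and $j>i$. Put $T_1:=T_0+n$. Call a pair $i\ne j$ *critical* if $\min\{i,j\}<T_1$ and $\max\{i,j\}\ge T_0$.

*First run.* Take $\delta=1/\gamma_\infty$ and $\mu$ from Lemma 5. View the complex space $L^2(\mu)$ as a real Hilbert space. Let $w_t=0$ for $t<T_0$. By controllability, we can choose the next $n$ inputs so that (7) holds, as an identity between functions of $s$, for all $t\ge T_1$. Set $\phi_t:=-\delta(t-T_1)_+$.

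Then $\|w_t\|=1$ for $t\ge T_1$. The slacks vanish for $i,j<T_0$, and they are nonnegative for $i,j\ge T_1$ by (13). For all pairs,
$$\Sigma_{ij}\ge-\frac1{2c}\sup_t\|w_t\|^2-\delta j.$$

*Second run.* Choose any $\eta>0$ if $\delta>0$, and $\eta=0$ if $\delta=0$. Apply the method to the scalar function $\sqrt\eta\,z$ from $z_0=0$, and define $\phi_t$ by (5). Then
$$\phi_t=-\eta G_t-\frac\eta{2L},\qquad\Sigma_{ij}=\frac{c\eta}2(G_i-G_j)^2.$$
For $\eta>0$, these slacks grow quadratically in $\max\{i,j\}$ on critical pairs. In both cases, the slacks of the sum of the first two runs are therefore bounded below on critical pairs.

*Third run.* Apply the method to the scalar function $rq$ from $z_0=1$. Here $r\in(0,L)$ is so small that $z_t\to0$. Each $z_t=1-rG_t+O(r^2)$ is a polynomial in $r$. By avoiding countably many values of $r$, we ensure that $z_t\ne0$ for all $t$ and that $z_i\ne z_j$ for all critical pairs. As $z_t\to0$, the distances $|z_i-z_j|$ are then bounded away from zero on critical pairs. With $\phi_t\ge0$ from (5), a computation gives
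$$\Sigma_{ij}=\frac12\Big(c+\frac{rL}{L-r}\Big)\Big(1-\frac rL\Big)^2(z_i-z_j)^2.$$

Now increase the initial value of the third run and form the orthogonal sum of all three. For a large enough initial value, all slacks are nonnegative and $\|w_t\|\ge1$ for all $t$. With $\bar g:=\sum_j|g_j|$, we also have $\phi_t\ge-(\delta+\eta\bar g)t-\eta/(2L)$.

For $t<N$, the vectors $z_t-z_0$ and $w_t$ lie in the span of $w_0,\dots,w_{N-1}$. Lemma 1(b) thus yields $f\in\mathcal S_{m,L}$ on $\mathbb R^N$ and a trajectory from rest with
$$\min_{t<N}\|w_t\|\ge1,\qquad\|w_0\|\le K,\qquad\Delta\le(\delta+\eta\bar g)N+K,$$
where $K$ does not depend on $N$.

Letting $N\to\infty$ and then $\eta\to0$ shows that (3) requires $\gamma\delta\ge1$. With Theorem 4, we get $\gamma_*=\gamma_\infty$. The scaling $f\mapsto\sigma^2f(\cdot/\sigma)$ preserves the class and gives
$$R_N\ge\frac1{(\delta+\eta\bar g)N+K}.$$
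This completes (a) and proves the second part of (b). The first part of (b) follows from (3) and $\|w_0\|^2\le2L\Delta$.

For (c), take $\delta=1/\gamma_\nu$ and $\mu$ from Lemma 5. Let $\hat\mu$ be $\mu$ plus an atom at $s=1$ of mass
$$\eta:=\frac2{cg(1)\nu}+\frac1{(cg(1)\nu)^2}.$$
For $|k|>\nu$ we have $\frac c2\eta k^2g(1)^2\ge|k|g(1)+\frac1{2c}$. By (8), (13) and $\delta\le g(1)$, it follows that
$$\int\Pi_k\,d\hat\mu+k(\delta+\eta g(1))\ge0\quad\text{for all } k\in\mathbb Z.$$
Integrating (9) against $\hat\mu$ gives $1/\gamma(h)\le\delta+\eta g(1)$ for every certificate of any order. This proves (c). ∎

If the test fails, a slight enlargement of the class produces a counterexample on the infinite horizon in finite dimension.

**Theorem 7.** *Suppose that no certificate exists, and let $m'<m$ and $L'>L$. Then there are a finite $d$ and a nonnegative $f\in\mathcal S_{m',L'}$ for which (1)-(2) has a periodic trajectory with $\|w_t\|$ constant and positive.*

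**Proof.** The function $sg(s)/(1-s)$ is rational and is not real on $\mathbb T$ near $s=1$. It is therefore real at only finitely many points of $\mathbb T$. After increasing $L$ slightly within $[L,L']$, we may assume that $\Gamma$ has no zeros on $\mathbb T$. The gain stays infinite, so there is still no certificate.

Take $\mu$ from Lemma 5 with $\nu=\infty$ and $\delta=0$. Let $c'>c$ and $\Pi_k'$ belong to the interval $[m',L]$. Then
$$\int\Pi_k'\,d\mu\ge\frac{c'-c}2\int|F_k\Gamma|^2d\mu. \tag{14}$$

It suffices to find $p$ and a nonzero measure $\mu_p\ge0$ on $\{s\ne1: s^p=1\}$ with $\int\Pi'_k\,d\mu_p\ge0$ for $|k|\le p/2$. Indeed, $\Pi_k'$ is $p$-periodic in $k$ on this set. So (7) and $z_t=-sg(s)w_t/(1-s)$ define a $p$-periodic solution of (1) in the finite-dimensional space $L^2(\mu_p)$. It satisfies (6) for $c'$ with $\phi_t=0$, and Lemma 1(b) provides $f$.

If the right side of (14) vanishes for some $k\ne0$, take $p=|k|$ and $\mu_p=\mu$. Otherwise, since $\Pi_k'(1)<0$ for only finitely many $k$, there is $\eta>0$ with
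$$\int\Pi_k'\,d\mu+\eta\Pi_k'(1)>0\quad\text{for all } k\ne0. \tag{15}$$
Define $\mu_p$ by moving the mass of $\mu$ to the nearest $p$-th roots of unity other than $1$, and adding the mass $\eta$ at $s_p:=e^{2\pi i/p}$.

For $|k|\le p/2$ we have $|F_k(s_p)|\ge2|k|/\pi$. Hence there is $k_1$, independent of $p$, such that $\eta\Pi_k'(s_p)\ge1/(2c')$ for $k_1<|k|\le p/2$. By (8), this settles these lags. For $|k|\le k_1$, the claim follows from (15) and continuity once $p$ is large. ∎

## 5. The Optimal Method

By Theorem 6, a lower bound on the values of all certificates is a lower bound on the true performance. We derive one by factorizing the multiplier. Grimmer et al. (2026) use triangular factorizations of finite multiplier matrices for the same purpose in convex problems.

For $\lambda>c$, define
$$\Theta(\lambda):=\frac{2\lambda^2}{2\lambda-c}+2c\Big(\frac{(L-\lambda)_+}{\lambda-c}\Big)^2 .$$
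This function is strictly convex, tends to $\infty$ for $\lambda\downarrow c$, and has a positive derivative on $[L,\infty)$. It thus has a unique minimizer $\lambda_{\rm opt}\in(c,L)$, and
$$\gamma_{\rm opt}=\Theta(\lambda_{\rm opt})<\Theta(L)<2L.$$

Since $c\Gamma(0)<1$ and $\Gamma(1)>0$, every method has some $a\in(0,1)$ with
$$c\,\Gamma(a)=1-a. \tag{16}$$
Then $1/a$ is an eigenvalue of the loop with $w=mz$. It is a rate at which the method escapes from the maximum of $mq$.

**Theorem 8.** *If $a\in(0,1)$ satisfies (16) and $\lambda:=c/(1-a)$, then $\gamma_*\ge\Theta(\lambda)$.*

**Proof.** Let $h$ be a certificate. By Theorem 6, it suffices to show $\gamma(h)\ge\Theta(\lambda)$. Since (9) is strict, we may assume $h_1>0$.

Consider the random walk from $0$ whose step probabilities are $h_k/\sum_jh_j$. Its mean step is positive, so it almost surely takes a first positive value $J_+$. Let $J_-$ be its first nonpositive value after time zero, if there is one. The Wiener-Hopf identity (Feller, 1971, Sections XII.3 and XVIII.3) states that
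$$\frac{M(s)}{\sum_jh_j}=\big(1-\mathbb E\,s^{J_+}\big)\big(1-\mathbb E[s^{J_-};\,J_-\text{ exists}]\big)\quad\text{on }\mathbb T.$$
The steps are bounded. Hence
$$M(s)=(1-s)P(s)Q(1/s),\qquad P(s):=\sum_{j\ge0}\Pr(J_+>j)\,s^j,$$
with real polynomials $P$ and $Q$. In particular,
$$\gamma(h)=P(1)Q(1),\qquad 1=P(0)\le P(a)\le P(1). \tag{17}$$
Since $\Pr(J_+=1)>0$, we have $\operatorname{Re}\mathbb E\,s^{J_+}<1$ on $\mathbb D\setminus\{1\}$. So $P$ has no zeros in $\mathbb D$.

By Lemma 3, $W:=1/\Gamma$ is analytic on $\mathbb D$. It satisfies $W(0)=L$ and $W(a)=\lambda$. Multiply (9) by $|(1-s)W|^2$ and use $|1-s^k|^2=2\operatorname{Re}(1-s^k)$. This gives
$$\operatorname{Re}\Big[\overline M\,\big((1-s)W-c\big)\Big]\ge|(1-s)W|^2\quad\text{on }\mathbb T. \tag{18}$$

The function $H:=Q\,((1-s)W-c)/P$ is analytic on $\mathbb D$, with
$$H(a)=0,\qquad H(1)=-c\,\gamma(h)/P(1)^2.$$
Dividing (18) by $|(1-s)P|^2$ yields $\operatorname{Re}\frac H{1-s}\ge|W/P|^2$ on $\mathbb T\setminus\{1\}$. Since $\operatorname{Re}\frac1{1-s}=\frac12$ there, this means
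$$\frac{H(1)}2+\operatorname{Re}\frac{H(s)-H(1)}{1-s}\ge\Big|\frac{W(s)}{P(s)}\Big|^2 .$$

Integrate this inequality against the Poisson kernel $(1-a^2)/|s-a|^2$. The left side is harmonic, so its integral is
$$\frac{H(1)}2-\frac{H(1)}{1-a}=\Big(\lambda-\frac c2\Big)\frac{\gamma(h)}{P(1)^2}.$$
For the right side, write
$$P(a)\frac{W(s)}{P(s)}=\lambda+(s-a)Z(s)$$
with $Z$ analytic on $\mathbb D$. The term $(s-a)Z(s)$ has Poisson integral zero. So the right side integrates to $\big(\lambda^2+(1-a^2)\|Z\|_2^2\big)/P(a)^2$.

We now insert
$$1-a^2=\frac{2c}{\lambda^2}\Big(\lambda-\frac c2\Big),\qquad a\lambda=\lambda-c,\qquad aZ(0)=\lambda-P(a)L$$
and $\|Z\|_2^2=Z(0)^2+\|Z-Z(0)\|_2^2$. The result is
$$\frac{P(a)^2}{P(1)^2}\,\gamma(h)\ge\frac{2\lambda^2}{2\lambda-c}+2c\Big(\frac{P(a)L-\lambda}{\lambda-c}\Big)^2+\frac{2c}{\lambda^2}\|Z-Z(0)\|_2^2. \tag{19}$$
By (17), this implies $\gamma(h)\ge\Theta(\lambda)$. ∎

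The last step loses nothing if $P=1$ and $W$ is affine. The choice $W(s)=L(1-\beta s)$ gives $g(s)=\frac{1+\beta-\beta s}{L(1-\beta s)}$, which is Nesterov's method:
$$y_t=z_t-\tfrac1L\nabla f(z_t),\qquad z_{t+1}=y_t+\beta(y_t-y_{t-1}). \tag{20}$$
It starts from rest if $y_{-1}=z_0$. We show that it attains the bound. The proof adapts estimate sequences (Nesterov, 2004) to concave lower models.

**Theorem 9.** *Let $\lambda\in(c,L]$ satisfy $\Theta(\lambda)\le2L$, and set*
$$b:=\frac{L-\lambda}{\lambda-c},\qquad\beta:=\frac{b\lambda}L .$$
*Then $0\le\beta<1$. For every $f\in\mathcal S_{m,L}$, the trajectories of (20) from rest satisfy*
$$\sum_{t>T}\|w_t\|^2\le\Big(\Theta(\lambda)+\frac{4bL}T\Big)\Delta\quad\text{for all } T\in\mathbb N. \tag{21}$$
*Moreover, $\lim_NNR_N=\gamma_*=\Theta(\lambda)$.*

**Proof.** Put $\gamma:=\Theta(\lambda)$, $\theta:=b/(1+b)$ and $\omega:=L(1-\beta^2)-c$. From $L-\lambda=b(\lambda-c)$ we get
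$$\theta c+(1-\theta)L=\lambda,\qquad\theta\lambda=(1-\theta)L\beta,\qquad(2L-\gamma)\Big(\lambda-\frac c2\Big)=L\omega. \tag{22}$$
Thus $\omega\ge0$ and $\beta<1$. We may assume $\inf f=0$, so that $\phi_t\ge0$.

We have $w_0=Lv_0$ and $L\beta v_{t-1}=Lv_t-w_t$ for $t\ge1$. Taking squared norms in the latter relation gives
$$-\langle w_t,v_t\rangle=\frac{L\beta^2}2\|v_{t-1}\|^2-\frac L2\|v_t\|^2-\frac1{2L}\|w_t\|^2. \tag{23}$$
By (6),
$$\phi_t-\phi_{t-1}\le-\langle w_t,v_t\rangle+\tfrac c2\|v_t\|^2. \tag{24}$$
Hence $U_t:=\phi_t+\frac{L\beta^2}2\|v_t\|^2$ satisfies $U_0\le\Delta$ and
$$U_t-U_{t-1}\le-\frac1{2L}\|w_t\|^2-\frac\omega2\|v_t\|^2. \tag{25}$$

Next define the quadratic functions
$$\psi_0(y):=\tfrac\lambda L\big(\phi_0+\langle w_0,y-y_0\rangle\big)-cq(y-y_0),$$
$$\psi_t(y):=\theta\psi_{t-1}(y)+(1-\theta)\big(\phi_t+\langle w_t,y-y_t\rangle-cq(y-y_t)\big).$$
All of them have the Hessian $-cI$. By (6) and $\phi_j\ge0$, we have $\psi_t(y_j)\le\phi_j$ for all $t$ and $j$. Also, (22) implies
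$$\theta(\lambda v_{t-1}+cv_t)+(1-\theta)w_t=\lambda v_t, \tag{26}$$
so $\nabla\psi_t(y_t)=\lambda v_t$ by induction. The gaps $e_t:=\phi_t-\psi_t(y_t)\ge0$ therefore obey
$$e_t-\theta e_{t-1}=\theta\Big(\phi_t-\phi_{t-1}+\lambda\langle v_{t-1},v_t\rangle+\frac c2\|v_t\|^2\Big)\le-\langle w_t,v_t\rangle+\lambda\|v_t\|^2,$$
where we used (24) and (26).

Let $Y_t:=\theta e_t+\frac{L\beta^2}2\|v_t\|^2$. Since $e_0\le\phi_0$, we have $Y_0\le\Delta$. With (23) we obtain
$$Y_t-Y_{t-1}+(1-\theta)e_t\le-\frac1{2L}\|w_t\|^2+\Big(\lambda-\frac c2-\frac\omega2\Big)\|v_t\|^2. \tag{27}$$
Set $E_t:=\gamma U_t+(2L-\gamma)Y_t\ge0$. In the corresponding combination of (25) and (27), the terms with $\|v_t\|^2$ cancel by (22). This leaves
$$E_t+\|w_t\|^2+(2L-\gamma)(1-\theta)e_t\le E_{t-1},\qquad E_0\le2L\Delta. \tag{28}$$

Summing (28) gives $(2L-\gamma)\theta\sum_{t\ge1}e_t\le2bL\Delta$. Summing (25) and using $2L-\gamma\le2L\omega/\lambda$ gives
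$$(2L-\gamma)\frac{L\beta^2}2\sum_{t\ge1}\|v_t\|^2\le\frac{2L^2\beta^2}\lambda\Delta\le2bL\Delta .$$
Hence $(2L-\gamma)\sum_{t\ge1}Y_t\le4bL\Delta$. Since $E_t$ is nonincreasing and $U_t\le\Delta$, we conclude
$$\sum_{t>T}\|w_t\|^2\le E_T\le\frac1T\sum_{t=1}^TE_t\le\Big(\gamma+\frac{4bL}T\Big)\Delta .$$

This proves (21), and thus $\limsup_NNR_N\le\Theta(\lambda)$. Finally, $a=1-c/\lambda$ satisfies $L(1-\beta a)=\lambda$, which is (16). Theorems 6 and 8 give $\liminf_NNR_N\ge\gamma_*\ge\Theta(\lambda)$. ∎

**Theorem 10.** *Every method satisfies*
$$\liminf_{N\to\infty}NR_N\ge\gamma_*\ge\gamma_{\rm opt}.$$
*Equality holds throughout for (20) with the momentum $\beta_{\rm opt}$ that Theorem 9 assigns to $\lambda_{\rm opt}$. Every method with a different transfer function has $\gamma_*>\gamma_{\rm opt}$. For $m/L\to0$,*
$$\gamma_{\rm opt}\sim\tfrac32\big(4L^2|m|\big)^{1/3},\qquad1-\beta_{\rm opt}\sim\big(4|m|/L\big)^{1/3}.$$

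**Proof.** The first two claims follow from Theorems 6, 8 and 9.

Suppose that $\gamma_*=\gamma_{\rm opt}$. Then Theorem 8 forces $\lambda=\lambda_{\rm opt}<L$. Choose certificates with $h_1>0$ whose values tend to $\gamma_{\rm opt}$. By (17) and (19),
$$P(a)\to1,\qquad P(1)/P(a)\to1,\qquad\|Z-Z(0)\|_2\to0.$$
As $P$ has nonnegative coefficients and $P(0)=1$, it follows that $P\to1$ uniformly on $\mathbb D$. Hence $(W(s)-\lambda)/(s-a)$ is constant. So $W$ is the affine function with $W(0)=L$ and $W(1-c/\lambda_{\rm opt})=\lambda_{\rm opt}$. This identifies the method.

For the asymptotics, note that $c\sim|m|$. The function $\lambda+2cL^2/\lambda^2$ attains its minimum $\frac32\lambda_0$ at $\lambda_0:=(4cL^2)^{1/3}$. Since $c\ll\lambda_0\ll L$, we have $\Theta(\lambda_0)\sim\frac32\lambda_0$. Conversely,
$$\Theta(\lambda)\ge\lambda+\frac{2c(L-\lambda)^2}{\lambda^2}\quad\text{on }(c,L].$$
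This first gives $\lambda_{\rm opt}=o(L)$, and then $\gamma_{\rm opt}\sim\frac32\lambda_0$ and $\lambda_{\rm opt}\sim\lambda_0$. Finally, $L(1-\beta)=\lambda-bc$, and $bc=o(\lambda_0)$ at the optimum. ∎

## 6. Illustrative Examples

Evaluating (4) gives the following values.

| $\lvert m\rvert/L$ | $1$ | $10^{-1}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| $\beta_{\rm opt}$ | 0.149 | 0.470 | 0.854 | 0.984 |
| $\gamma_{\rm opt}/L$ | 1.2984 | 0.7614 | 0.2155 | 0.0236 |

For $m=-L$, gradient descent with step size $2/(\sqrt3L)$ has the leading constant $\frac{3\sqrt3}4L\approx1.2990L$ (Abbaszadehpeivasti et al., 2022). So no method (1) improves on it by as much as $0.1\%$. For small $|m|/L$ the improvement is unbounded, since Lemma 3 shows that gradient descent has $\gamma_*\ge L/2$ for every step size.

The test also locates the parameters at which convergence is lost.

**Corollary 11.**

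*(a) Nesterov's method (20) with $0\le\beta<1$ has finite gain if and only if $\beta<1-\frac c{2L}$. For $m=-L$, this reads $\beta<\frac34$.*

*(b) Let $m=-L$. Gradient descent with delay $\tau\in\mathbb N_0$, given by $g(s)=\alpha s^\tau$ with $\alpha>0$, has finite gain if and only if $\alpha L<2\sin\frac\pi{4\tau+2}$.*

*(c) Let $m=-L$, $\alpha>0$ and $0<\beta<1$. The heavy-ball method $g(s)=\alpha/(1-\beta s)$ has infinite gain if $\frac{\alpha L}{1-\beta}\ge4$. It has finite gain if*
$$\frac{\alpha L}{1-\beta}<\bigg(\frac{\sqrt{1+3\beta}+\sqrt{\beta(3+\beta)}}{1+\beta}\bigg)^2,$$
*and this bound tends to $4$ for $\beta\to1$.*

**Proof.** By scaling, a certificate exists as soon as some finite nonnegative combination of the $\Pi_k$ is negative on $\mathbb T$.

(a) Here $\Pi_1=|\Gamma|^2\big(\frac c2-L(1-\beta\operatorname{Re}s)\big)$, which is negative under the stated condition. Otherwise $g(1)=\frac1{L(1-\beta)}\ge\frac2c$, and Lemma 3 applies.

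In (b) and (c) we normalize $L=1$, so that $c=\frac12$ and
$$4\Pi_{\pm1}=|g|^2-|1-s|^2\mp2\operatorname{Re}\big((1+s)g\big).$$

(b) Let $p:=2\tau+1$, $\varphi_0:=\pi/(2p)$ and $\alpha_0:=2\sin\varphi_0$. If $\alpha\ge\alpha_0$, then $1-s+rsg(s)$ vanishes for $r=\alpha_0/\alpha$ and $s=e^{2i\varphi_0}$. Lemma 3 then excludes a certificate.

Conversely, by symmetry it suffices to consider $s=e^{2i\varphi}$ with $0\le\varphi\le\pi/2$. There
$$\frac4\alpha\big((\tau+1)\Pi_1+\tau\Pi_{-1}\big)=p\Big(\alpha-\frac4\alpha\sin^2\varphi\Big)-4\cos\varphi\cos p\varphi .$$
The right side increases strictly with $\alpha$, so we only need it to be nonpositive at $\alpha_0$. With $\chi:=\varphi-\varphi_0$, this is equivalent to
$$2\sin\varphi_0\cos\varphi\,(\sin p\chi-p\sin\chi)\le p\sin^2\chi .$$
If $\chi\ge0$ or $p=1$, the left side is nonpositive. Otherwise $|\chi|\le\varphi_0\le\pi/6$, and the left side is at most
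$$\frac{\varphi_0p^3|\chi|^3}3\le\frac{\pi^2}{12}p\chi^2\le\frac9{\pi^2}p\chi^2\le p\sin^2\chi .$$

(c) The first claim follows from Lemma 3. With $u:=\alpha/(1-\beta)$ and $\rho:=|1-s|^2\ge0$, the inequality $\Pi_1<0$ reads
$$\frac\beta{(1-\beta)^2}\rho^2+(1-u)\rho+u(4-u)>0.$$
It holds if $u\le1$, and also if $(1-\beta)^2(1-u)^2<4\beta u(4-u)$. The latter condition defines an interval that contains $u=1$ and whose right endpoint is the stated bound. ∎

In (a), Wen et al. (2017) guarantee convergence for $\beta<\sqrt{L/(L+|m|)}$, which is $\beta<0.707\ldots$ for $m=-L$. The threshold in (b) is the stability limit for quadratics (Levin and May, 1976), so non-convexity does not reduce the admissible step size there. In (c), the classical condition is $\alpha L<2(1-\beta)$ (Zavriev and Kostyuk, 1993). For $\beta=0.9$ it allows $\alpha L<0.2$, whereas the true threshold lies between $0.399$ and $0.4$.

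## 7. Conclusions

For the time-invariant methods (1) on $\mathcal S_{m,L}$ with $m<0<L$, OZF multipliers decide dimension-free convergence to stationarity and give the exact gain. The unique optimal method is Nesterov's, with step size $1/L$ and the momentum determined by (4). These results concern the gradients at the query points and arbitrary dimension. They make no claim of optimality in a fixed dimension or among time-varying or adaptive algorithms.
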